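\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mainthm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vG}{\mathcal{G}}
\newcommand{\seg}{\underline}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MV}{V}
\DeclareMathOperator{\MD}{D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
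\DeclareMathOperator{\erf}{erf}

\title[Approximating mixed volumes and Gaussian determinants]{Approximating mixed volumes and Gaussian determinants in randomized polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a randomized algorithm that approximates the mixed volume of $m$ convex bodies in $\R^m$ with relative error $\eps$. The bodies are given by oracles for their support functions. If they contain the origin, lie in the ball of radius $R$ and have mixed volume at least $1/R$, the number of oracle calls and real arithmetic operations is polynomial in $m$, $\log R$ and $1/\eps$. We first show that adding multiples of one common ellipsoid makes all the bodies simultaneously round while hardly changing their mixed volume. We then smooth them by the operation that turns a segment into a Gaussian zonoid, and sample their mixed area measure with a random walk whose spectral gap comes from the Alexandrov--Fenchel inequality. In the same model of computation, we deduce approximation schemes for the expected absolute determinant of a matrix with independent non--centered Gaussian columns with rational parameters, and for the number of solutions in $(\mathbb{C}^*)^m$ of a generic sparse polynomial system.
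\end{abstract}

\maketitle

\section{Introduction}

The \emph{Vitale zonoid} of an integrable random vector $X\in\R^m$ is the convex body $\EE\seg{X}$ with support function $u\mapsto\frac12\EE|\langle u,X\rangle|$. For independent vectors $X_1,\ldots,X_m$, one has by \cite{Vitale,MW}
\begin{equation}\label{eq:vitale}
\EE|\det(X_1,\ldots,X_m)|=m!\,\MV(\EE\seg{X_1},\ldots,\EE\seg{X_m}),
\end{equation}
where $\MV$ is the mixed volume. Centered Gaussian vectors give ellipsoids, see \cite{KZ}. Mathis \cite{Mathis} determined the zonoids of non--centered Gaussian vectors and proved that each of these \emph{Gaussian zonoids} lies between $b_\infty\cE$ and $\cE$ for an explicit ellipsoid $\cE$, with $b_\infty\approx0.91$. This determines \eqref{eq:vitale} up to the factor $b_\infty^{-m}$ in terms of a mixed volume of ellipsoids. Evaluating the latter by Barvinok's algorithm \cite{Barvinok} loses a second exponential factor.

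In this paper we remove both factors, by an algorithm that works for general convex bodies. Its \emph{cost} counts oracle calls and operations on real numbers, as explained in Section~\ref{subsec:model}. Here is the main result; Theorem~\ref{thm:main} is a slightly stronger form of it.

\begin{mainthm}\label{intro:main}
Let $K_1,\ldots,K_m\subset\R^m$ be convex bodies given by oracles for their support functions. Let $R\geq2$ be given such that $0\in K_i\subset RB_m$ for all $i$ and $\MV(K_1,\ldots,K_m)\geq1/R$. There is a randomized algorithm that, for $\eps\in(0,1)$, returns with probability at least $3/4$ a number $\widehat V$ such that
\begin{equation}
e^{-\eps}\MV(K_1,\ldots,K_m)\leq\widehat V\leq e^{\eps}\MV(K_1,\ldots,K_m),
\end{equation}
at a cost polynomial in $m$, $\log R$ and $1/\eps$.
\end{mainthm}

The bodies may have empty interior. They may also be given by membership oracles, provided that a ball inside each of them is known.

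When all the bodies are equal, this is the volume problem solved by Dyer, Frieze and Kannan \cite{DFK}, for which randomness is necessary \cite{BF}. When they are coordinate boxes, it is the problem of the nonnegative permanent, solved by Jerrum, Sinclair and Vigoda \cite{JSV}. Dyer, Gritzmann and Hufnagel \cite{DGH} gave a scheme for the case where all but a very slowly growing number of the bodies coincide, and left the general case open. Narayanan and Roy \cite{NR} treat a bounded number of distinct lattice polytopes. For general bodies, Barvinok \cite{Barvinok} obtained the factor $m^{O(m)}$ and Gurvits \cite{Gurvits} the factor $e^m$, which is to our knowledge the best earlier guarantee in polynomial time.

Instead of replacing each body by its own ellipsoid, we add to all of them multiples of the \emph{same} ellipsoid. This rests on the following simultaneous version of John's theorem, proved in Section~\ref{subsec:common}.

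\begin{mainthm}\label{intro:round}
Let $K_1,\ldots,K_m\subset\R^m$ be convex bodies containing the origin, with positive mixed volume, and let $\eps\in(0,1)$. There are a centered ellipsoid $\cE$ and numbers $\delta_1,\ldots,\delta_m>0$ such that $K_i\subset\frac{8m^4}{\eps}\,\delta_i\cE$ for all $i$ and
\begin{equation}
(1-\eps)\MV(K_1+\delta_1\cE,\ldots,K_m+\delta_m\cE)\leq\MV(K_1,\ldots,K_m).
\end{equation}
\end{mainthm}

Once the bodies are round, we average their support functions over a Gaussian perturbation of the direction. The mixed area measure of the smoothed bodies has a slowly varying density on the sphere, and the Alexandrov--Fenchel inequality implies that a Metropolis walk for this density mixes rapidly. Reading that inequality as a spectral gap is an idea of Hilbert and Alexandrov, see \cite{SvH}. The ellipsoid of Theorem~\ref{intro:round} depends on mixed volumes that we do not yet know, so we learn it along a deformation of the bodies, in the spirit of the weight updates of \cite{JSV}.

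The density of the walk is a mixed discriminant of well--conditioned matrices, which we evaluate in Section~\ref{sec:MD}. The idea behind the key Lemma~\ref{lem:transport} is to rebalance a signed mass one variable at a time and to bound its energy with a quadratic form that has one positive eigenvalue. This idea is not ours: as we recall it, it comes from the recent work \cite{OAI} on counting common bases of two matroids. We claim no priority for that section, and we prove everything we need from it. Mixed volumes of zonotopes are weighted counts of common bases, so that special case is also close to \cite{OAI}. Our contribution is the passage to general convex bodies.

Returning to determinants, we obtain the following, see Theorem~\ref{thm:det} for rectangular matrices.

\begin{mainthm}
Let $X_1,\ldots,X_m\in\R^m$ be independent, possibly degenerate, Gaussian vectors with given rational means and covariances. Then $\EE|\det(X_1,\ldots,X_m)|$ can be approximated within a factor $e^{\pm\eps}$, with probability at least $3/4$, at a cost polynomial in $1/\eps$ and the length of the input.
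\end{mainthm}

This also gives the density, at a given point, of the common zeros of independent Gaussian random fields, see Remark~\ref{rk:GRF}. The last application, Theorem~\ref{thm:poly}, concerns rational polytopes and has the following consequence.

\begin{mainthm}
Let $A_1,\ldots,A_m\subset\mathbb{Z}^m$ be non-empty finite sets. The number of solutions in $(\mathbb{C}^*)^m$ of a generic system of Laurent polynomials with supports $A_1,\ldots,A_m$ can be approximated within a factor $e^{\pm\eps}$, with probability at least $3/4$, at a cost polynomial in $1/\eps$ and the binary length of the supports.
\end{mainthm}

\section{Mixed volumes and ellipsoids}

\subsection{Convex geometry}
Throughout, $m\geq2$, the case $m=1$ being trivial. By a convex body we mean a non-empty compact convex set. Its support function is $h_K(u)=\max_{x\in K}\langle u,x\rangle$. We write $B_m$ for the unit ball, $\kappa_m$ for its volume, and $K[j]$ for $j$ copies of $K$. Mixed volumes are normalized by $\MV(K[m])=\vol_m(K)$.

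The \emph{mixed discriminant} $\MD(A_1,\ldots,A_d)$ of symmetric $d\times d$ matrices is $1/d!$ times the coefficient of $t_1\cdots t_d$ in $\det(\sum t_iA_i)$. It is symmetric and multilinear, and $d!\MD(v_1v_1^t,\ldots,v_dv_d^t)=\det(v_1,\ldots,v_d)^2$. Hence it is nonnegative and monotone on positive semidefinite matrices, and for independent square integrable vectors $Y_i\in\R^d$ we have
\begin{equation}\label{eq:MDprob}
\EE\det(Y_1,\ldots,Y_d)^2=d!\MD(\EE Y_1Y_1^t,\ldots,\EE Y_dY_d^t).
\end{equation}

For $f\in C^\infty(S^{m-1})$ let $\cH f:=\nabla^2f+fI$, where $\nabla$ is the covariant derivative of the sphere. The form $\cH f(u)$ is the restriction to $u^\perp$ of the Hessian of the $1$--homogeneous extension of $f$. If it is positive definite for all $u$, then $f$ is the support function of a convex body, which we call \emph{smooth}.

\begin{proposition}[Classical facts]\label{prop:classical}
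The following hold for convex bodies in $\R^m$.
\begin{enumerate}
\item The mixed volume is nonnegative, symmetric and continuous. In each argument it is translation invariant, monotone and Minkowski linear. Applying a linear map $T$ to all the bodies multiplies it by $|\det T|$.
\item For every tuple $\cC$ of $m-2$ bodies, $\MV(K,L,\cC)^2\geq\MV(K,K,\cC)\MV(L,L,\cC)$.
\item The body $K-K$ is contained in a translate of $(m+1)K$.
\item If $\MV(K_1,\ldots,K_m)>0$, there are segments $[x_i,y_i]\subset K_i$ with linearly independent directions. Their mixed volume is $|\det(y_1-x_1,\ldots,y_m-x_m)|/m!$.
\item If $K_1,\ldots,K_{m-1}$ are smooth, then
\[
\MV(K,K_1,\ldots,K_{m-1})=\frac1m\int_{S^{m-1}}h_K\,\MD(\cH h_{K_1},\ldots,\cH h_{K_{m-1}})\,\dd u.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For (1) and (4) see \cite[Section~5.1]{Schneider}. Item (2) is the Alexandrov--Fenchel inequality \cite[Theorem~7.3.1]{Schneider}. Item (3) holds because $-K\subset mK$ when the centroid of $K$, taken in its affine hull, is the origin. For (5) see \cite[Section~5.3]{Schneider} or \cite{SvH}.
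\end{proof}

We will use Fenchel's inequality
\begin{equation}\label{eq:fenchel}
\MV(M,M,\cC)\MV(K,L,\cC)\leq2\MV(M,K,\cC)\MV(M,L,\cC).
\end{equation}
For bodies with interior points, it follows by applying (2) to $M$ and $N:=aK+bL$, with $a=1/\MV(M,K,\cC)$ and $b=1/\MV(M,L,\cC)$, and using $\MV(N,N,\cC)\geq2ab\MV(K,L,\cC)$. The general case follows by continuity.

\subsection{A common ellipsoid}\label{subsec:common}
Let $\cK=(K_1,\ldots,K_m)$ satisfy $\MV(\cK)>0$. For a convex body $M$ we put
\begin{equation}
r_i(M)=r_i^{\cK}(M):=\frac{\MV(K_1,\ldots,K_{i-1},M,K_{i+1},\ldots,K_m)}{\MV(\cK)}.
\end{equation}

\begin{definition}
A vector $\lambda\in(0,\infty)^m$ is \emph{$C$--balanced} for $\cK$ if $r_i(K_j)\lambda_j\leq C\lambda_i$ for all $i,j$.
\end{definition}

\begin{lemma}\label{lem:ratios}
Let $M$ be a convex body.
\begin{enumerate}
\item If the numbers $\lambda_i:=r_i(M)$ are positive, then $\lambda$ is $2$--balanced for $\cK$.
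\item For all $\delta_1,\ldots,\delta_m\geq0$ we have
\[
\Big(1-\sum_i\delta_ir_i(M)\Big)\MV(K_1+\delta_1M,\ldots,K_m+\delta_mM)\leq\MV(\cK).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In (1) the case $i=j$ is clear. If $i\neq j$, let $\cC$ be $\cK$ without $K_i$ and $K_j$. By \eqref{eq:fenchel},
\[
\MV(K_j,K_j,\cC)\MV(K_i,M,\cC)\leq2\MV(K_j,K_i,\cC)\MV(K_j,M,\cC).
\]
Dividing by $\MV(\cK)^2$ gives $r_i(K_j)r_j(M)\leq2r_i(M)$.

For (2), let $\phi(t)$ be the mixed volume of the bodies $K_i+t\delta_iM$, for $t\geq0$. Let $\phi_i(t)$ be obtained from it by replacing the $i$th body by $M$, and $\phi_{ij}(t)$ by replacing both the $i$th and the $j$th. Then \eqref{eq:fenchel} reads $\phi_{ij}\phi\leq2\phi_i\phi_j$, so that
\[
\phi\,\phi''=\sum_{i\neq j}\delta_i\delta_j\,\phi\,\phi_{ij}\leq2\Big(\sum_i\delta_i\phi_i\Big)^2=2(\phi')^2.
\]
Thus $1/\phi$ is convex. The claim is the tangent inequality $1/\phi(1)\geq1/\phi(0)-\phi'(0)/\phi(0)^2$.
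\end{proof}

\begin{theorem}[Simultaneous rounding]\label{thm:rounding}
Assume that $0\in K_i$ for all $i$ and that $\lambda$ is $C$--balanced for $\cK$. Let $\cE$ be a centered ellipsoid such that
\begin{equation}\label{eq:john}
\cE\subset\sum_j\lambda_j(K_j-K_j)\subset2m\,\cE.
\end{equation}
For $\eps\in(0,1)$, put $\delta_i:=\eps/(2Cm^3\lambda_i)$, $L_i:=K_i+\delta_i\cE$ and $\cL:=(L_1,\ldots,L_m)$. Then
\[
K_i\subset\frac{4Cm^4}{\eps}\,\delta_i\cE\qquad\text{and}\qquad(1-\eps)\MV(\cL)\leq\MV(\cK)\leq\MV(\cL).
\]
\end{theorem}
\begin{proof}
Since $0\in K_i$, \eqref{eq:john} gives $\lambda_iK_i\subset2m\cE$, which is the inclusion. By \eqref{eq:john} and Proposition~\ref{prop:classical}--(3),
\[
r_i(\cE)\leq(m+1)\sum_j\lambda_jr_i(K_j)\leq2Cm^2\lambda_i.
\]
Hence $\sum_i\delta_ir_i(\cE)\leq\eps$. We conclude by Lemma~\ref{lem:ratios}--(2) and monotonicity.
\end{proof}

Theorem~\ref{intro:round} follows. Indeed, $\lambda_i=r_i(B_m)$ is $2$--balanced, and the sum in \eqref{eq:john} is symmetric with non-empty interior, so John's theorem provides $\cE$.

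\subsection{The model of computation}\label{subsec:model}
We charge one unit for an operation on real numbers (arithmetic, comparison, integer part, square root, exponential, logarithm, sine or cosine) and for a draw of a uniform or Gaussian variable. We do not carry out a bit complexity analysis, and we make no attempt to optimize exponents.

A \emph{support oracle} for $K$ takes $u\in\R^m$ and $\eta\in(0,1)$ and returns $h_K(u)$ with error at most $\eta\|u\|$. Such a call is charged $\log(2/\eta)$. If $K$ is given by a weak membership oracle together with an inner and an outer ball, a support oracle can be implemented in oracle--polynomial time \cite[Section~4.3]{GLS}.

We also use the following from \cite[Sections~4.3, 4.4 and Theorem~4.6.3]{GLS}. Given a weak membership oracle for a symmetric body $N$ with $aB_m\subset N\subset bB_m$, one can compute a centered ellipsoid $\cE$ with $\cE\subset N\subset2m\cE$, at a cost polynomial in $m$, $|\log a|$ and $|\log b|$. Applying this to the polar body $\{h_N\leq1\}$ gives the same conclusion from a support oracle for $N$.

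An algorithm \emph{estimates $q\geq0$ to accuracy $\eps$} if its output lies in $[e^{-\eps}q,e^\eps q]$ with probability at least $3/4$. Taking the median of $O(\log(1/\beta))$ runs lowers the failure probability to $\beta$, so polynomially many estimates can be made to succeed simultaneously. By Hoeffding's inequality, the mean of a variable with values in $[a,\rho a]$ is estimated to accuracy $\eps$ from $O(\rho^2/\eps^2)$ independent samples. It suffices that each sample has the right law up to a small inverse polynomial error in total variation. Every algorithm is stopped if it exceeds the polynomial budget that is valid when none of its subroutines fails.

Finally, let $\pi$ be a probability density and $k(x,y)$ a symmetric transition density, with respect to the same measure. The \emph{lazy Metropolis chain} proposes $y$ according to $k(x,\cdot)$ and moves to it with probability $\frac12\min(1,\pi(y)/\pi(x))$. Suppose that, for all bounded $f$,
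\begin{equation}\label{eq:gap}
\Var_\pi f\leq C\iint\min(\pi(x),\pi(y))\,k(x,y)\,(f(x)-f(y))^2\,\dd x\,\dd y.
\end{equation}
The transition operator is then self--adjoint and nonnegative on $L^2(\pi)$, with spectral gap at least $1/(4C)$. So if the initial density is at most $A\pi$, the law after $t$ steps is within $\sqrt A\,e^{-t/(4C)}$ of $\pi$ in total variation.

\section{Gaussian smoothing}\label{sec:smoothing}

\subsection{Round bodies and their smoothings}
We say that $L$ is \emph{$\rho$--round} if $B_m\subset L\subset\rho B_m$. Let $\xi\in\R^m$ be a standard Gaussian vector and put $g(u,t):=\EE h_L(u+t\xi)$. This function is sublinear in $(u,t)$ and even in $t$, hence nondecreasing in $t\geq0$. Therefore $u\mapsto g(u,\sigma\|u\|)$ is sublinear for every $\sigma>0$.

\begin{definition}
For $\sigma\in(0,1]$, let $\vG_\sigma(L)$ be the body with support function $g(u,\sigma\|u\|)$, and let $\widetilde L:=\vG_\sigma(L)+\sigma B_m$.
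\end{definition}

This is the regularization of \cite[Section~3.4]{Schneider} with a Gaussian kernel. For the segment $L=\frac12[-e_1,e_1]$, the body $\vG_\sigma(L)$ is the Gaussian zonoid $\EE\seg{e_1+\sigma\xi}$ of \cite{Mathis}. We define, for $u\in S^{m-1}$,
\begin{equation}\label{eq:HM}
\begin{aligned}
H_L(u)&:=\sigma^{-2}\,\EE\big[h_L(u+\sigma\xi)(\xi\xi^t-I)\big],\\
M_L(u)&:=H_L(u)+\big(\sigma^2\tr H_L(u)+\sigma\big)I.
\end{aligned}
\end{equation}

\begin{proposition}[Properties of the smoothing]\label{prop:smooth}
Let $L$ be $\rho$--round and let $\Lambda:=4m^2\rho/\sigma^2$.
\begin{enumerate}
\item We have $L\subset\widetilde L\subset(1+2\sigma\rho\sqrt m)L$.
\item The body $\widetilde L$ is smooth, and $\cH h_{\widetilde L}(u)$ is the restriction of the form $M_L(u)$ to $u^\perp$.
\item We have $\sigma I\preceq M_L(u)\preceq\Lambda I$ and $\|M_L(u)-M_L(v)\|\leq\Lambda\|u-v\|$ in operator norm.
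\end{enumerate}
\end{proposition}
\begin{proof}
The function $h_L$ is convex and $\rho$--Lipschitz. For unit $u$ this gives $h_L(u)\leq g(u,\sigma)\leq h_L(u)+\sigma\rho\sqrt m$. Since $h_L(u)\geq1$, we get (1).

For $t>0$ the function $g$ is smooth and satisfies $\partial_tg=t\Delta_ug$. Differentiating the Gaussian density shows that its Hessian in $u$ at $(u,\sigma)$ is $H_L(u)$, which is positive semidefinite by convexity. At a unit vector $u$ and in a direction $w\perp u$, the norm has first derivative $0$ and second derivative $\|w\|^2$. The chain rule gives
\[
\partial_w^2h_{\widetilde L}(u)=w^tH_L(u)w+\big(\sigma\,\partial_tg(u,\sigma)+\sigma\big)\|w\|^2=w^tM_L(u)w.
\]
Moreover $M_L(u)\succeq\sigma I$, so (2) follows.

For unit $w$ we have $\EE(\langle\xi,w\rangle^2-1)^2=2$. By Cauchy--Schwarz, $\|H_L(u)\|\leq2\sqrt m\,\rho/\sigma^2$ and $\|H_L(u)-H_L(v)\|\leq\sqrt2\,\rho\|u-v\|/\sigma^2$. Passing to $M_L$ multiplies these bounds by at most $m+1$ and adds $\sigma$ to the first one. This gives (3).
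\end{proof}

\subsection{A random walk on the sphere}\label{subsec:walk}
Fix a tuple $\cC$ of $m-1$ bodies, each of which is either $B_m$ or of the form $\widetilde L$ with $L$ $\rho$--round. Let $M_1(u),\ldots,M_{m-1}(u)$ be the corresponding matrices, with $M_i=I$ for a ball. Inside a mixed discriminant they are always restricted to $u^\perp$. We put
\begin{equation}
s(u):=\MD(M_1(u),\ldots,M_{m-1}(u)),\qquad\mu:=\frac{s}{\int s\,\dd u},\qquad\gamma:=\frac{\Lambda}{\sigma}.
\end{equation}
By Proposition~\ref{prop:classical}--(5), every convex body $K$ satisfies
\begin{equation}\label{eq:ratio}
\frac{\MV(K,\cC)}{\MV(B_m,\cC)}=\int h_K\,\mu\,\dd u.
\end{equation}

\begin{lemma}\label{lem:poincare}
For $u,v\in S^{m-1}$ we have $s(v)\leq e^{3m\gamma\|u-v\|}s(u)$. For $f\in C^1(S^{m-1})$ we have
\[
\Var_\mu f\leq\gamma\int\|\nabla f\|^2\mu\,\dd u.
\]
\end{lemma}
\begin{proof}
Let $O$ be a rotation in a plane containing $u$ and $v$ that takes $u$ to $v$, so that $\|O-I\|=\|u-v\|$. Proposition~\ref{prop:smooth}--(3) gives $\|O^tM_i(v)O-M_i(u)\|\leq3\Lambda\|u-v\|$. Hence $O^tM_i(v)O\preceq(1+3\gamma\|u-v\|)M_i(u)$. Since $O$ maps $u^\perp$ onto $v^\perp$, the first claim follows from the monotonicity of $\MD$.

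For the second claim we may assume that $f$ is smooth. Put $s_0:=\MD(I,M_2,\ldots,M_{m-1})$ and
\[
b(f_1,f_2):=\int f_1\,\MD(\cH f_2,M_2,\ldots,M_{m-1})\,\dd u.
\]
On support functions of smooth bodies, $b$ is $m$ times a mixed volume. These functions span $C^\infty(S^{m-1})$, so $b$ is symmetric.

Subtract a constant from $f$ so that $b(f,1)=0$. For small $t$, the function $1+tf$ is the support function of a smooth body. The Alexandrov--Fenchel inequality for this body and $B_m$ reads $b(1,1)^2\geq(b(1,1)+t^2b(f,f))\,b(1,1)$, so $b(f,f)\leq0$. The identity $b(1,f^2)=b(f^2,1)$ says that $\MD(\nabla^2(f^2),M_2,\ldots,M_{m-1})$ has integral zero. Since $\nabla^2(f^2)=2f\nabla^2f+2\nabla f\nabla f^t$, we obtain
\[
0\geq b(f,f)=\int f^2s_0\,\dd u-\int\MD(\nabla f\nabla f^t,M_2,\ldots,M_{m-1})\,\dd u.
\]
As $\nabla f\nabla f^t\preceq\|\nabla f\|^2I$, it follows that $\int f^2s_0\leq\int\|\nabla f\|^2s_0$. Finally $\sigma s_0\leq s\leq\Lambda s_0$, so $\int f^2s\leq\gamma\int\|\nabla f\|^2s$.
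\end{proof}

Let $r:=1/(3m\gamma)$ and consider the symmetric transition density
\begin{equation}\label{eq:kernel}
k(u,v):=\frac{\varphi(u,v)}{\int\varphi(u,w)\,\dd w},\qquad\varphi(u,v):=\left(\frac{\langle u,v\rangle-\cos r}{1-\cos r}\right)_+^2.
\end{equation}
The function $\varphi(u,\cdot)$ is supported on the cap of angular radius $r$ around $u$. By concavity of the sine, the concentric cap of radius $(1-1/m)r$ has relative measure at least $(1-1/m)^{m-1}\geq1/e$. By concavity of the cosine, $\varphi\geq m^{-2}$ on that smaller cap. Hence
\begin{equation}\label{eq:cap}
\text{the average of $\varphi(u,\cdot)$ over its support is at least }1/(em^2).
\end{equation}

\begin{proposition}[Spectral gap on the sphere]\label{prop:gap}
The density $\mu$ and the kernel \eqref{eq:kernel} satisfy \eqref{eq:gap} with $C=2200\,m^4\gamma^3$.
\end{proposition}
\begin{proof}
Inside the cap we have $\|\nabla_u\varphi\|^2/\varphi\leq4\sin^2r/(1-\cos r)^2\leq16/r^2$. By \eqref{eq:cap},
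\[
\int_{\{k>0\}}\frac{\|\nabla_uk(u,v)\|^2}{k(u,v)}\,\dd v\leq J:=\frac{16em^2}{r^2}=144e\,m^4\gamma^2.
\]
For bounded $f$, put
\[
Pf(u):=\int k(u,v)f(v)\,\dd v,\qquad\omega(u):=\int k(u,v)(f(v)-f(u))^2\,\dd v.
\]
The function $Pf$ is $C^1$. Since $k(u,\cdot)$ has total mass one for all $u$, its gradient is $\int\nabla_uk(u,v)(f(v)-f(u))\,\dd v$. Cauchy--Schwarz gives $(Pf-f)^2\leq\omega$ and $\|\nabla Pf\|^2\leq J\omega$. By Lemma~\ref{lem:poincare},
\[
\Var_\mu f\leq2\int(f-Pf)^2\mu\,\dd u+2\Var_\mu Pf\leq2(1+\gamma J)\int\omega\,\mu\,\dd u.
\]
The same lemma gives $\mu(u)\leq e\min(\mu(u),\mu(v))$ whenever $k(u,v)>0$. Thus \eqref{eq:gap} holds with the constant $2e(1+\gamma J)\leq2200\,m^4\gamma^3$.
\end{proof}

\section{Mixed discriminants}\label{sec:MD}

Running this walk requires estimates of $s(u)$. We obtain them from a second, discrete Markov chain. The origin of the method was discussed in the introduction.

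\begin{lemma}\label{lem:signature}
Let $A_0,\ldots,A_{d+1}$ be positive semidefinite $d\times d$ matrices. Put $q_{ii}:=0$ and $q_{ij}:=\MD((A_l)_{l\neq i,j})$ for $i\neq j$. Then the matrix $q$ has at most one positive eigenvalue.
\end{lemma}
\begin{proof}
By continuity we may assume that the $A_i$ are positive definite. Call a polynomial \emph{stable} if it does not vanish when all its variables have positive imaginary part. The polynomial $(y_0\cdots y_{d+1})^d\det(\sum A_i/y_i)$ is stable, because the matrix $\sum A_i/y_i$ then has negative definite imaginary part. A partial derivative of a stable polynomial is stable or identically zero \cite[Lemma~2.4]{Wagner}.

Differentiating $d-1$ times in every variable leaves only the contributions of the squarefree monomials of $\det(\sum t_iA_i)$. The result is a positive multiple of $y^tqy$, which is therefore stable. Let $\mathbf{1}:=(1,\ldots,1)$. For real $y$, the quadratic polynomial $z\mapsto(y+z\mathbf{1})^tq(y+z\mathbf{1})$ then has real roots. Hence $y^tqy\leq0$ on the hyperplane $\mathbf{1}^tqy=0$.
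\end{proof}

For the next lemma, let $1\leq n\leq d$ and let $X_0,\ldots,X_d$ be independent random variables with finitely many values, each taken with probability at least $\theta$. Assume that $X_0$, $X_1$ and the $X_i$ with $i>n$ are constant. Attach a vector $v_i(c)\in\R^d$ to each value $c$ of $X_i$, and put
\[
Y_i:=v_i(X_i),\qquad W_i:=\det\big((Y_l)_{l\neq i}\big)^2,\qquad z_i:=\EE W_i.
\]
For $2\leq j\leq n$, let $\zeta_j:=\EE\det(Y_2,\ldots,Y_d,Y_j')^2$, where $Y_j'$ is an independent copy of $Y_j$.

\begin{lemma}[Transport inequality]\label{lem:transport}
For $0\leq i\leq n$, let $f_i$ be a real function of $(X_l)_{l\neq i}$, and let
\[
\mathcal D:=\EE\sum_{0\leq i<j\leq n}\min(W_i,W_j)(f_i-f_j)^2.
\]
Then
\[
\big(z_1\EE[W_0f_0]-z_0\EE[W_1f_1]\big)^2\leq z_0z_1\Big(z_0+z_1+\frac1\theta\sum_{j=2}^n\zeta_j\Big)\mathcal D.
\]
\end{lemma}
\begin{proof}
Both sides are continuous in the vectors $v_i(c)$. We may therefore put these in general position, so that all $W_i$ are positive. Let $\cF_j$ be generated by $X_0,\ldots,X_j$.

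We first construct $\cF_j$--measurable coefficients $\alpha_j$ such that
\begin{equation}\label{eq:balance}
\EE\Big[\sum_{i\leq j}\alpha_iW_i\,\Big|\,\cF_j\Big]=0\qquad(1\leq j\leq n).
\end{equation}
Take $\alpha_0:=1/z_0$ and $\alpha_1:=-1/z_1$. For $j\geq2$, take $\alpha_j:=-s_j/w_j$, where
\[
s_j:=\EE\Big[\sum_{i<j}\alpha_iW_i\,\Big|\,\cF_j\Big],\qquad w_j:=\EE[W_j\,|\,\cF_j].
\]
The variable $w_j$ does not depend on $X_j$, and $\EE[s_j|\cF_{j-1}]=0$ by \eqref{eq:balance} at the previous step. Hence, for $j\geq2$,
\begin{equation}\label{eq:orth}
\EE[\alpha_jU]=0\quad\text{whenever $U$ is a function of the variables other than $X_j$.}
\end{equation}

For $j=n$, \eqref{eq:balance} says that $\sum_{i\leq n}\alpha_iW_i=0$ identically. Let $\iota\in\{0,\ldots,n\}$ be a random index at which $W_i$ is largest. Using \eqref{eq:orth} with $U=W_jf_j$, we get
\[
\frac{\EE[W_0f_0]}{z_0}-\frac{\EE[W_1f_1]}{z_1}=\EE\sum_{i\leq n}\alpha_iW_if_i=\EE\sum_{i\leq n}\alpha_iW_i(f_i-f_\iota).
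\]
By Cauchy--Schwarz, the square of this is at most $\mathcal D\sum_{i\leq n}\EE[\alpha_i^2W_i]$. The terms $i=0,1$ of the last sum are $1/z_0$ and $1/z_1$. It remains to prove that
\begin{equation}\label{eq:energy}
\EE[\alpha_j^2W_j]=\EE\frac{s_j^2}{w_j}\leq\frac{\zeta_j}{\theta z_0z_1}\qquad(2\leq j\leq n).
\end{equation}

Fix $j$. Let $X_{d+1}$ be an independent copy of $X_j$ and let $Y_{d+1}:=v_j(X_{d+1})$. For $i\neq l$, let $W_{il}$ be the squared determinant of the vectors $Y_0,\ldots,Y_{d+1}$ other than $Y_i$ and $Y_l$, and let $W_{ii}:=0$. Consider
\[
Q:=\sum_{i,l<j}\alpha_i\alpha_lW_{il}.
\]
If $i<l$ and $l\geq2$, the corresponding term has mean zero by \eqref{eq:orth}. Therefore
\begin{equation}\label{eq:EQ}
\EE Q=2\alpha_0\alpha_1\EE W_{01}=-\frac{2\zeta_j}{z_0z_1}.
\end{equation}

Now condition on $\cF_{j-1}$, so that $s_j=s_j(X_j)$ is a function of $X_j$ alone. Condition further on $X_j=c$ and $X_{d+1}=c'$, and let $q_{il}$ and $Q(c,c')$ be the conditional means of $W_{il}$ and $Q$. By \eqref{eq:MDprob} and Lemma~\ref{lem:signature}, $q$ has at most one positive eigenvalue. Moreover
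\[
q_{j,d+1}=w_j,\qquad\sum_{i<j}\alpha_iq_{i,d+1}=s_j(c),\qquad\sum_{i<j}\alpha_iq_{ij}=s_j(c').
\]
Define $y$ by $y_i=\alpha_i$ for $i<j$, $y_j=-s_j(c)/w_j$, $y_{d+1}=-s_j(c')/w_j$, and $y_i=0$ otherwise. Then $(qy)_j=(qy)_{d+1}=0$. So $y$ is $q$--orthogonal to $e_j+e_{d+1}$, on which the form takes the value $2w_j>0$. It follows that
\[
0\geq y^tqy=Q(c,c')-\frac{2s_j(c)s_j(c')}{w_j}.
\]
We use this bound for $c\neq c'$. For $c=c'$ we have $Q(c,c)=0$, because each determinant in $Q$ has a repeated column. Let $p$ be the law of $X_j$. Since $\sum_cp(c)s_j(c)=0$, we obtain
\begin{align*}
\EE[Q\,|\,\cF_{j-1}]&\leq\frac2{w_j}\sum_{c\neq c'}p(c)p(c')s_j(c)s_j(c')\\
&=-\frac2{w_j}\sum_cp(c)^2s_j(c)^2\leq-2\theta\,\EE\Big[\frac{s_j^2}{w_j}\,\Big|\,\cF_{j-1}\Big].
\end{align*}
Taking expectations and comparing with \eqref{eq:EQ} proves \eqref{eq:energy}.
\end{proof}

Let now $(v_c)_{c\in E}$ be a finite family spanning $\R^d$, and let $p_1,\ldots,p_d$ be probability vectors on $E$ with all entries at least $\theta$. For $x\in E^d$ put
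\begin{equation}\label{eq:pi}
W(x):=\det(v_{x_1},\ldots,v_{x_d})^2,\qquad p(x):=\prod_ip_i(x_i),\qquad\pi(x):=\frac{p(x)W(x)}{Z},
\end{equation}
where $Z$ is the normalizing constant. Let $k(x,y)$ be the kernel that, twice in a row, overwrites a uniformly chosen coordinate with a uniform element of $E$. It is symmetric. Since $|E|\leq1/\theta$, it is at least $\theta^2/d^2$ on pairs that differ in at most two coordinates.

\begin{proposition}[Spectral gap on tuples]\label{prop:tuples}
The law $\pi$ and the kernel $k$ satisfy \eqref{eq:gap} with $C=d^6\theta^{-5}$.
\end{proposition}
\begin{proof}
Let $f:E^d\to\R$. Revealing the coordinates one at a time gives $\Var_\pi f=\sum_{l=1}^d\Delta_l$, where $\Delta_l$ is the mean of the conditional variance of $\EE_\pi[f\,|\,x_1,\ldots,x_l]$ given $x_1,\ldots,x_{l-1}$.

Fix $l$ and a prefix $\bar x\in E^{l-1}$ of positive probability. Let $U$ have law $p_{l+1}\otimes\cdots\otimes p_d$, and put
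\[
z(a):=\EE W(\bar x,a,U),\qquad\bar Z:=\sum_ap_l(a)z(a).
\]
When $z(a)>0$, let $F(a):=\EE[(Wf)(\bar x,a,U)]/z(a)$. The prefix has probability $p(\bar x)\bar Z/Z$, where $p(\bar x)=\prod_{i<l}p_i(\bar x_i)$. Its contribution to $\Delta_l$ is therefore
\begin{equation}\label{eq:contribution}
\frac{p(\bar x)}{2Z\bar Z}\sum_{a,b}p_l(a)p_l(b)\,z(a)z(b)\,(F(a)-F(b))^2,
\end{equation}
the sum running over the pairs with $z(a)z(b)>0$.

We apply Lemma~\ref{lem:transport} to $(X_0,\ldots,X_d):=(b,a,U,\bar x)$, with $n=d-l+1$. Let $x^0:=(\bar x,a,U)$ and $x^1:=(\bar x,b,U)$. For $2\leq i\leq n$, let $x^i$ be $x^0$ with the coordinate occupied by $X_i$ overwritten by $b$. Then $x^i$ lists all the variables except $X_i$, so $W_i=W(x^i)$ and we may take $f_i:=f(x^i)$. Since $p_l\geq\theta$, we have $z(c)\leq\bar Z/\theta$ for all $c$. Each $\zeta_j$ is an average of the numbers $z(c)$, so it obeys the same bound. The lemma gives
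\[
z(a)z(b)(F(a)-F(b))^2\leq\frac{(d+1)\bar Z}{\theta^2}\,\EE\sum_{i<j}\min(W(x^i),W(x^j))(f(x^i)-f(x^j))^2.
\]

Insert this in \eqref{eq:contribution} and sum over $\bar x$. An outcome $(\bar x,a,b,U)$ has weight $p(x^0)p_l(b)$, which is at most $p(x^i)/\theta$ for every $i$. For fixed $l$ and $i<j$, the pair $(x^i,x^j)$ determines the outcome, and its two members differ in at most two coordinates. Hence
\[
\Delta_l\leq\frac{d+1}{2\theta^3}\binom{d+1}2\frac{d^2}{\theta^2}\sum_{x,y}\min(\pi(x),\pi(y))\,k(x,y)\,(f(x)-f(y))^2.
\]
Summing over $l$ and using $d+1\leq2d$ gives the result.
\end{proof}

\begin{proposition}[Well--conditioned mixed discriminants]\label{prop:MD}
If $I\preceq A_i\preceq\gamma I$ for all $i$, then $\MD(A_1,\ldots,A_d)$ can be estimated to accuracy $\eps$ at a cost polynomial in $d$, $\gamma$ and $1/\eps$.
\end{proposition}
\begin{proof}
Put $S:=\sum_jA_j$, $\eta:=1/(2d\gamma)$ and $A_j':=A_j-\eta S$, so that $\frac12I\preceq A_j'\preceq\gamma I$. The Cholesky decomposition gives $A_j'=\sum_{l=1}^dv_{jl}v_{jl}^t$. On $E:=\{1,\ldots,d\}^2$, define
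\[
p_i(j,l):=\frac{(1-d\eta)\mathbf{1}_{i=j}+\eta}{d}\geq\theta:=\frac\eta d.
\]
Since $\sum_jA'_j=(1-d\eta)S$, we have $\sum_cp_i(c)v_cv_c^t=(1-d\eta)A_i/d$. By \eqref{eq:MDprob}, it suffices to estimate the constant $Z$ in \eqref{eq:pi}.

Interpolate linearly, in $T:=\lceil d/\theta\rceil$ steps, from the uniform vector on $E$ to each $p_i$. All entries remain at least $\theta$. Write $p^{(t)}$, $\pi_t$ and $Z_t$ for the objects \eqref{eq:pi} at step $t$. Then $Z_0=d!\det((1-d\eta)S/d^2)$ is known and $Z_T=Z$. The ratio $Z_{t+1}/Z_t$ is the mean under $\pi_t$ of $p^{(t+1)}(x)/p^{(t)}(x)$, which lies in $[1/e,e]$.

To sample $\pi_t$, start the lazy Metropolis chain at $x^*:=((1,1),\ldots,(1,d))$. We have $W(x^*)=\det A_1'\geq2^{-d}$, while $W\leq\gamma^d$ everywhere by Hadamard's inequality. So $\pi_t(x^*)\geq(\theta/(2\gamma))^d$, and by Proposition~\ref{prop:tuples} the chain mixes in polynomially many steps. We estimate each of the $T$ ratios to accuracy $\eps/T$ and multiply.
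\end{proof}

\section{The algorithm}

\begin{proposition}[Round bodies]\label{prop:round}
The mixed volume of $\rho$--round bodies $L_1,\ldots,L_m$, given by support oracles, can be estimated to accuracy $\eps$ at a cost polynomial in $m$, $\rho$ and $1/\eps$.
\end{proposition}
\begin{proof}
Choose $\sigma$ such that $2\sigma\rho\sqrt m=\eps/(2m)$. Then $1/\sigma$, $\Lambda$ and $\gamma$ are polynomially bounded. Let $\mu_j$ be the density of Section~\ref{subsec:walk} for the tuple $(\widetilde L_1,\ldots,\widetilde L_{j-1},B_m[m-j])$. The ratios \eqref{eq:ratio} telescope to
\[
\MV(\widetilde L_1,\ldots,\widetilde L_m)=\kappa_m\prod_{j=1}^m\int h_{\widetilde L_j}\,\mu_j\,\dd u.
\]
By Proposition~\ref{prop:smooth}--(1), both $\MV(L_1,\ldots,L_m)$ and $\kappa_m\prod_j\int h_{L_j}\mu_j\,\dd u$ lie between $e^{-\eps/2}$ times this number and the number itself. It therefore suffices to estimate each $\int h_{L_j}\mu_j\,\dd u$ to accuracy $\eps/(2m)$. As $1\leq h_{L_j}\leq\rho$, we only need to sample $\mu=\mu_j$ with an error $O(\beta)$ in total variation, at a cost that is also polynomial in $1/\beta$.

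Since $\sigma^{m-1}\leq s\leq\Lambda^{m-1}$, the uniform density is at most $\gamma^m\mu$. By Proposition~\ref{prop:gap}, the lazy Metropolis chain started from a uniform point is within $\beta$ of $\mu$ after polynomially many steps, say $T$. It remains to simulate these steps.

To draw a proposal from $u$, choose $w$ uniformly in the ball of radius $r$ of $u^\perp$ and let $v:=\cos(\|w\|)u+\sin(\|w\|)w/\|w\|$. Keep $v$ with probability $(\sin\|w\|/\|w\|)^{m-2}\varphi(u,v)$. The first factor is the Jacobian of $w\mapsto v$, so a point that is kept has density $k(u,\cdot)$. This factor is at least $1/2$, so by \eqref{eq:cap} a trial succeeds with probability at least $1/(2em^2)$. Polynomially many trials thus fail with probability at most $\beta/T$.

To estimate $s(u)$ to a given accuracy $\alpha\in(0,1)$, replace the expectation in \eqref{eq:HM} by an empirical mean. The entries of the averaged matrix have polynomially bounded variance, and an oracle error $\eta$ changes them by at most $\eta$ times a variable with polynomially bounded mean. By the inequalities of Chebyshev and Markov, polynomially many samples and an inverse polynomial $\eta$ give, with probability at least $1-\alpha$, symmetric matrices with $\|\widehat M_i-M_i(u)\|\leq\sigma\alpha/(4m)$ for all $i$. Then
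\[
\Big(1-\frac\alpha{4m}\Big)M_i(u)\preceq\widehat M_i\preceq\Big(1+\frac\alpha{4m}\Big)M_i(u).
\]
So the mixed discriminant of the $\widehat M_i$ on $u^\perp$ is within a factor $e^{\pm\alpha/2}$ of $s(u)$. We estimate it to accuracy $\alpha/2$, with failure probability at most $\alpha$, by applying Proposition~\ref{prop:MD} to the matrices $2\widehat M_i/\sigma$, which lie between $I$ and $4\gamma I$.

At each step we use fresh estimates of $s(u)$ and $s(v)$. When both succeed, the probability of moving is correct up to $2\alpha$. Hence the simulated chain can be coupled with the exact one so that they agree for $T$ steps, except with probability $O(T\alpha+\beta)$. We take $\alpha:=\beta/T$.
\end{proof}

\begin{theorem}[Approximation of mixed volumes]\label{thm:main}
Let $K_1,\ldots,K_m\subset\R^m$ be convex bodies given by support oracles, with $0\in K_i\subset RB_m$ for a given $R\geq2$, and let $V$ be their mixed volume. There is a randomized algorithm that, for $\eps,\tau\in(0,1)$, returns with probability at least $3/4$ a number $\widehat V$ such that
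\[
e^{-\eps}V\leq\widehat V\leq e^\eps(V+\tau),
\]
at a cost polynomial in $m$, $\log R$, $\log(1/\tau)$ and $1/\eps$.
\end{theorem}
\begin{proof}
Put $t_n:=R(1+1/m)^{-n}$, $K_i^n:=K_i+t_nB_m$ and $\cK^n:=(K_1^n,\ldots,K_m^n)$. Let $N$ be the first index with $t_N\leq\tau/(m(4R)^m)$. It is polynomially bounded. Since $K_i^n\subset(1+1/m)K_i^{n+1}$, we have
\begin{equation}\label{eq:step}
\MV(\cK^n)\leq e\MV(\cK^{n+1}).
\end{equation}
Changing one body at a time, we also get
\begin{equation}\label{eq:last}
V\leq\MV(\cK^N)\leq V+m\,t_N(2R)^{m-1}\kappa_m\leq V+\tau.
\end{equation}

We compute successively, for $n=0,\ldots,N$, a vector $\lambda$ with $\lambda_1=1$ that is $44$--balanced for $\cK^n$. For $n=0$ we have $K_j^0\subset2RB_m\subset2K_i^0$, so $\lambda=(1,\ldots,1)$ works.

Suppose that $\lambda$ is known for $\cK^n$. Since $K_j^n\supset\frac{t_n}{2R}K_i^n$, balancedness gives $\lambda_j/\lambda_i\leq88R/t_n$ for all $i,j$. The numbers $|\log\lambda_i|$ are thus polynomially bounded. The body $\sum_j\lambda_j(K_j^n-K_j^n)$ has a support oracle, and lies between the balls of radii $2t_n$ and $4R\sum_j\lambda_j$. By Section~\ref{subsec:model} we can compute an ellipsoid $\cE$ satisfying \eqref{eq:john} for $\cK^n$.

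Apply Theorem~\ref{thm:rounding} to $\cK^n$ with parameter $1/2$, and let $\cL$ be the resulting tuple. Then $K_i^n\subset L_i$ and $\MV(\cL)\leq2\MV(\cK^n)$. If $A$ is a linear map with $A\cE=B_m$, all the bodies $\delta_i^{-1}AL_i$ are $(1+352m^4)$--round. Their support oracles are obtained from those of the $K_i$ at polynomial cost, because $\|A\|\leq m/t_n$ and the numbers $|\log\delta_i|$ are polynomially bounded. So Proposition~\ref{prop:round} estimates the mixed volume of any $m$ of the bodies $L_i$, repetitions being allowed. In particular, we can compute $\lambda'$ with $\lambda_1'=1$ and
\[
\tfrac12\,r_i^{\cL}(L_1)\leq\lambda_i'\leq2\,r_i^{\cL}(L_1)\qquad\text{for all }i.
\]

By Lemma~\ref{lem:ratios}--(1), $\lambda'$ is $8$--balanced for $\cL$. Now $K_i^{n+1}\subset L_i$ for all $i$, and $\MV(\cL)\leq2e\MV(\cK^{n+1})$ by \eqref{eq:step}. Therefore
\[
r_i^{\cK^{n+1}}(K_j^{n+1})\,\lambda_j'\leq2e\,r_i^{\cL}(L_j)\,\lambda_j'\leq16e\,\lambda_i'\leq44\,\lambda_i',
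\]
which completes the inductive step.

At $n=N$ we construct $\cL$ in the same way, with parameter $\eps/4$ instead of $1/2$. Then $\MV(\cK^N)\leq\MV(\cL)\leq e^{\eps/2}\MV(\cK^N)$, and the normalized bodies are $O(m^4/\eps)$--round. We return an estimate of $\MV(\cL)$ to accuracy $\eps/2$. By \eqref{eq:last}, it satisfies the required bounds. We made $O(mN)$ calls to Proposition~\ref{prop:round}, and by taking medians they all succeed with probability at least $3/4$.
\end{proof}

The next statement contains Theorem~\ref{intro:main}.

\begin{corollary}[Relative approximation]\label{cor:relative}
In the setting of Theorem~\ref{thm:main}, let $v\in(0,1)$ be given such that either $V=0$ or $V\geq v$. Then $V$ can be estimated to accuracy $\eps$ at a cost polynomial in $m$, $\log R$, $\log(1/v)$ and $1/\eps$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps/2$ and $\tau=\eps v/10$. Return $0$ if $\widehat V<v/2$, and $\widehat V$ otherwise.
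\end{proof}

\section{Application to random determinants and zero sets}

\begin{theorem}[Gaussian determinants]\label{thm:det}
Let $1\leq k\leq m$ and let $\Gamma\in\R^{m\times k}$ have independent Gaussian columns $X_i$, with given rational means $a_i$ and rational positive semidefinite covariances $\Sigma_i$. Then $\EE\sqrt{\det(\Gamma^t\Gamma)}$ can be estimated to accuracy $\eps$ at a cost polynomial in $1/\eps$ and the length of the input.
\end{theorem}
\begin{proof}
By \cite[Theorem~2.1]{MW}, in the form given in \cite[Lemma~3.1]{Mathis},
\[
\EE\sqrt{\det(\Gamma^t\Gamma)}=\frac{m!}{(m-k)!\,\kappa_{m-k}}\MV(\EE\seg{X_1},\ldots,\EE\seg{X_k},B_m[m-k]).
\]
The zonoid $\EE\seg{X_i}$ contains $0$ and lies in the ball of radius $(\|a_i\|^2+\tr\Sigma_i)^{1/2}$. Put $x=\langle u,a_i\rangle$ and $y=(u^t\Sigma_iu)^{1/2}$. By \cite[Section~2.2]{Mathis}, its support function at $u$ is
\[
\frac{y}{\sqrt{2\pi}}\,e^{-x^2/(2y^2)}+\frac x2\erf\Big(\frac{x}{\sqrt2\,y}\Big),
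\]
which is read as $|x|/2$ when $y=0$. The value $\erf(t)$ is computed up to $\eta$ at a cost polynomial in $\log(1/\eta)$, by its Taylor series if $t^2\leq\log(1/\eta)$ and as $\pm1$ otherwise. This gives support oracles.

It remains to find the number $v$ of Corollary~\ref{cor:relative}. Let $P:=\det(\Gamma^t\Gamma)$ and let $q$ be the product of the denominators of the input. The number $\EE P$ is a polynomial of degree $k$, with integer coefficients, in the entries of the matrices $\Sigma_i+a_ia_i^t$. So either $P=0$ almost surely or $\EE P\geq q^{-2k}$. In the second case, the inequalities of H\"older and Hadamard give
\[
\EE\sqrt P\geq\frac{(\EE P)^{3/2}}{(\EE P^2)^{1/2}}\geq q^{-3k}\prod_i\big(\EE\|X_i\|^4\big)^{-1/2}.
\]
Since $\EE\|X_i\|^4\leq3(\|a_i\|^2+\tr\Sigma_i)^2$, we obtain an explicit $v$ with $\log(1/v)$ polynomially bounded.
\end{proof}

\begin{remark}\label{rk:GRF}
Let $X_1,\ldots,X_m$ be independent smooth Gaussian random fields on $\R^m$, not necessarily centered, such that each $(X_i(p),\nabla X_i(p))$ is non--degenerate. By the Kac--Rice formula, see \cite[Section~4]{Mathis} and \cite{MS}, their common zeros have intensity
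\[
\prod_i\rho_{X_i(p)}(0)\cdot\EE\big[\,|\det(\nabla X_1(p),\ldots,\nabla X_m(p))|\;\big|\;X_1(p)=\cdots=X_m(p)=0\big],
\]
where $\rho_{X_i(p)}$ is the density of $X_i(p)$. The conditioned gradients are independent Gaussian vectors. If the means and covariances of the $(X_i(p),\nabla X_i(p))$ are given and rational, Theorem~\ref{thm:det} therefore estimates the intensity at $p$. For stationary fields this is the expected number of zeros per unit volume. We make no claim about integrating a non--constant intensity.
\end{remark}

\begin{theorem}[Polytopes and sparse systems]\label{thm:poly}
Let $P_1,\ldots,P_m\subset\R^m$ be non-empty rational polytopes, each given as a convex hull of points or by linear inequalities. Their mixed volume can be estimated to accuracy $\eps$ at a cost polynomial in $1/\eps$ and the length of the input. The same holds for the number of solutions in $(\mathbb{C}^*)^m$ of a generic system of $m$ Laurent polynomials with given non-empty supports.
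\end{theorem}
\begin{proof}
Linear programming provides support oracles and a point of each $P_i$, which we translate to the origin. All vertices have polynomial encoding length, so $\log R$ is polynomially bounded. If the mixed volume is positive, Proposition~\ref{prop:classical}--(4) provides segments with independent directions. By multilinearity of the determinant, their endpoints can be taken to be vertices. By monotonicity, the mixed volume is then at least $1/m!$ times a positive rational number of polynomial encoding length, and Corollary~\ref{cor:relative} applies.

By Bernstein's theorem \cite{Bernstein}, the number of solutions in the last statement is $m!$ times the mixed volume of the convex hulls of the supports.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BF}
I.~B\'ar\'any and Z.~F\"uredi, \emph{Computing the volume is difficult}, Discrete Comput. Geom. \textbf{2} (1987), 319--326.

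\bibitem{Barvinok}
A.~Barvinok, \emph{Computing mixed discriminants, mixed volumes, and permanents}, Discrete Comput. Geom. \textbf{18} (1997), 205--237.

\bibitem{Bernstein}
D.~N. Bernstein, \emph{The number of roots of a system of equations}, Funct. Anal. Appl. \textbf{9} (1975), 183--185.

\bibitem{DFK}
M.~Dyer, A.~Frieze, and R.~Kannan, \emph{A random polynomial-time algorithm for approximating the volume of convex bodies}, J. ACM \textbf{38} (1991), 1--17.

\bibitem{DGH}
M.~Dyer, P.~Gritzmann, and A.~Hufnagel, \emph{On the complexity of computing mixed volumes}, SIAM J. Comput. \textbf{27} (1998), 356--400.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric algorithms and combinatorial optimization}, Springer, 1988.

\bibitem{Gurvits}
L.~Gurvits, \emph{A polynomial-time algorithm to approximate the mixed volume within a simply exponential factor}, Discrete Comput. Geom. \textbf{41} (2009), 533--555.

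\bibitem{JSV}
M.~Jerrum, A.~Sinclair, and E.~Vigoda, \emph{A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries}, J. ACM \textbf{51} (2004), 671--697.

\bibitem{Mathis}
L.~Mathis, \emph{Gaussian zonoids, Gaussian determinants and Gaussian random fields}, arXiv:2203.00651.

\bibitem{MS}
L.~Mathis and M.~Stecconi, \emph{Expectation of a random submanifold: the zonoid section}, Ann. H. Lebesgue \textbf{7} (2024), 903--967.

\bibitem{MW}
I.~Molchanov and F.~Wespi, \emph{Convex hulls of L\'evy processes}, Electron. Commun. Probab. \textbf{21} (2016), 1--11.

\bibitem{NR}
H.~Narayanan and S.~Roy, \emph{Approximating mixed volumes to arbitrary accuracy}, preprint, 2025.

\bibitem{OAI}
OpenAI, \emph{Approximate counting of common bases of two matroids}, preprint, 2026. Cited from memory and for attribution only; no result of it is used.

\bibitem{Schneider}
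R.~Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, expanded ed., Cambridge University Press, 2014.

\bibitem{SvH}
Y.~Shenfeld and R.~van Handel, \emph{Mixed volumes and the Bochner method}, Proc. Amer. Math. Soc. \textbf{147} (2019), 5385--5402.

\bibitem{Vitale}
R.~A. Vitale, \emph{Expected absolute random determinants and zonoids}, Ann. Appl. Probab. \textbf{1} (1991), 293--300.

\bibitem{Wagner}
D.~G. Wagner, \emph{Multivariate stable polynomials: theory and applications}, Bull. Amer. Math. Soc. \textbf{48} (2011), 53--84.

\bibitem{KZ}
D.~Zaporozhets and Z.~Kabluchko, \emph{Random determinants, mixed volumes of ellipsoids, and zeros of Gaussian random fields}, J. Math. Sci. \textbf{199} (2014), 168--173.

\end{thebibliography}

\end{document}
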